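# Which Bounded-Degree Wireless Networks Admit Distributed Scheduling with Size-Independent Delay?

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine which families of bounded-degree wireless networks can be scheduled by local message passing, at every load below capacity, with a mean delay that does not grow with the network. Traffic is single-hop and Bernoulli, and the delay bound must hold over every horizon from an empty start. Under secondary interference, and under $q$-hop interference for every $q\ge2$, this is possible if and only if the family is hyperfinite: every subnetwork can be cut into bounded pieces by removing a small fraction of its links. The impossibility half needs no complexity assumption. It covers policies with unlimited computation, a common clock, common randomness and a map of the network.

The other half is achieved by a single pick-and-compare scheme that needs only a bound on the interference degree. The scheme is throughput-optimal on every network. Its delay is size-independent under any bounded-degree interference model in which the conflict graphs of pairs of schedules are hyperfinite. We also show that this last condition is necessary and sufficient for approximating the maximum weight schedule arbitrarily well in a constant number of rounds with private randomness.

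## I. Introduction

A scheduler for a large wireless network should use the whole capacity region, communicate only locally, and keep the delay bounded as the network grows. The maximum weight policy [2] meets the first requirement, and for single-hop traffic at bounded degree also the third, but it is centralized. In this paper, we identify the bounded-degree networks in which all three can be met under the standard hop-based interference models.

Tassiulas [3] showed that it suffices for throughput to pick a random schedule and keep it if it is heavier than the current one; see also [4], [5]. Eryilmaz, Ozdaglar, Shah and Modiano [1] gave a distributed version for secondary interference. It operates on the *conflict graph* of the old and new schedules, whose components can decide separately. Their Remark 3 suggests tuning the random choice so that this graph has more components. Their analysis, however, waits for the globally optimal schedule to be picked, which has exponentially small probability in the network size. The resulting backlog bound is exponentially large, and comparison errors must be exponentially rare.

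We show that the conflict graph of [1] determines what local control can achieve.

First, we give a multi-scale pick-and-compare scheme with a constant number of message rounds per slot and no knowledge of the load. If the interference degree is bounded and the conflict graphs are hyperfinite, its single-hop delay is size-independent at every load below capacity. Its tolerance to comparison errors is then also size-independent (Theorem 1 and Corollary 1).

Second, for arbitrary bounded-degree interference, we prove that constant-round approximation schemes for the maximum weight schedule, using private randomness, exist exactly when the conflict graphs are hyperfinite (Theorem 2).

Third, under $q$-hop interference with $q\ge2$, we prove that every non-hyperfinite bounded-degree family has a load below capacity at which no local policy has size-independent delay. This gives our main result, the characterization in Theorem 4. In particular, under these models, if any local policies achieve size-independent delay at all loads, then so does our one scheme. On expanders, the best worst-case delay of a local policy at a fixed high load is $\Theta(\log N)$.

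Earlier work gave sufficient conditions. Maximal scheduling has size-independent delay in a fraction of the capacity region [7]. Short augmentations achieve any fixed fraction of capacity under primary interference [8]. Partitioning methods, tuned to the target load, cover special topologies such as those of polynomial growth [9], [10], [11], and [12] treats the torus under mean-field assumptions. On the negative side, Shah, Tse and Tsitsiklis [6] rule out efficient low-delay scheduling on worst-case graphs under complexity assumptions. As in [6], our delay criterion includes the transient. Steady-state delay alone can be made small at the price of slow convergence [13].

We use ideas from other areas as well. Separating the union of two solutions is the standard analysis of local search [14], [15], [16]. Hyperfiniteness is known to suffice for local approximation [17]. Lower bounds for local algorithms usually construct graphs that the nodes cannot tell apart (e.g. [18]). Here the network is given and known, and only the traffic can be hidden.

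Section II describes the model. Section III presents the scheme, Section IV analyzes it, and Section V proves the converses. The main graph construction is in the Appendix.

## II. System Model and Goal

The network is a graph $\mathcal G$ with $N$ nodes, $L$ links and maximum degree at most $d$. The *interference graph* $\mathcal H$ has the links as vertices and maximum degree at most $\Delta$. We take $d,\Delta\ge2$. In the *$q$-hop model*, two links interfere if their nearest end nodes are at distance less than $q$. Thus $q=1$ is primary interference and $q=2$ is secondary interference.

A *schedule* is an independent set of $\mathcal H$, identified with its indicator vector. The capacity region $\mathcal C$ is the convex hull of the schedules. For link weights $w\ge0$, let $w(A)=\sum_{l\in A}w_l$, and let $w^*$ be the largest weight of a schedule. Since $\mathcal H$ is $(\Delta+1)$-colorable,
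$$\|w\|_1\le(\Delta+1)w^*.\tag{1}$$

The *conflict graph* of schedules $S$ and $R$ is the subgraph of $\mathcal H$ induced by their symmetric difference. The conflict graphs are exactly the bipartite induced subgraphs of $\mathcal H$.

Arrivals $X_l[t]$ are independent Bernoulli variables with means $\lambda_l$. With schedule $S[t]$ in slot $t$, the queues obey
$$Q[t+1]=(Q[t]-S[t])^++X[t],\qquad Q[0]=0.$$

*Definition 1 (**Delay**):* The delay of a policy at load $\rho<1$ is
$$D(\rho)=\sup_{0\ne\lambda\in\rho\mathcal C}\ \sup_{T\ge1}\ \frac1{T\|\lambda\|_1}\sum_{t<T}\mathbb E\|Q[t]\|_1 .$$

By Little's law, this bounds the mean packet delay.

*Definition 2 (**Local policy**):* A policy has *speed* $r\ge1$ if $S_l[t]$ is determined by the topology, by $l$ and $t$, by a random variable common to all links, and by the rates, past arrivals and private coins of the links within distance $r(t+1)$ of $l$ in $\mathcal H$.

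Every protocol with a bounded number of message rounds per slot between interfering links has bounded speed, whatever the message size. Protocols with collisions are covered by letting $S[t]$ be the set of successful attempts. As in [1], control messages use a separate signalling interval.

*Definition 3 (**Hyperfinite family**):* A family of graphs is *hyperfinite* if for every $\varepsilon>0$ there is a $k$ such that every subgraph $F$ of every member can be split into components of at most $k$ vertices by deleting at most $\varepsilon|V(F)|$ edges.

This is the subgraph-closed form of Elek's notion [19]. At bounded degree it includes planar and other minor-free families, and families of uniformly subexponential growth. Our goal is to decide, for a given family of networks, whether local policies can keep $D(\rho)$ bounded over the family for every $\rho<1$.

## III. Multi-Scale Pick-and-Compare Scheme

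The scheme runs the procedure of [1] at all scales at once, with larger comparisons being rarer and slower. It uses link weights $W[t]\ge0$, which for single-hop traffic are $W[t]=Q[t]$.

*Definition 4 (**Multi-scale scheme**):* Let $S[0]=\emptyset$. For each $i\ge1$, time is divided into *level-$i$ stages* of $2^i$ slots, starting at the multiples of $2^i$. A level-$i$ stage starting in slot $t$ proceeds as follows.

- PICK: Each link independently draws a level-$i$ *mark* with probability $p_i=4^{-i}/(\Delta^2+1)$. The mark stays in force for the stage. A link is *blocked* if a mark of higher level is in force within distance 2 in $\mathcal H$. Let $R$ consist of the unblocked links that have a level-$i$ mark and no neighbor with one.
- COMPARE: A *trial* is a component of the conflict graph of $S[t]$ and $R$ that meets $R$ and has at most $2^i$ links. Let $A$ be its part in $R$, let $B$ be its part in $S[t]$, and let $w=W[t]$. The trial is accepted if $w(A)>w(B)$.
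- UPDATE: For each accepted trial, $A$ replaces $B$ at the start of slot $t+2^i$.

Following [1], we allow imperfections $\gamma\in[0,1)$ and $\psi\in[0,1/2]$. Each trial is independently *faulty* with probability $\psi$, and is then accepted or rejected arbitrarily. Otherwise it is *sound*. A sound trial must be accepted if $(1-\gamma)w(A)>w(B)$ and rejected if $w(A)<w(B)$. In all cases the links of a trial take the same decision.

*Proposition 1:* Each link belongs to at most one trial at a time, and every $S[t]$ is a schedule. The scheme needs an absolute constant number of message rounds per slot.

*Proof:* Overlapping stages of different levels are nested. By the blocking rule, their sets $R$ are at distance at least 3, so their closed neighborhoods are disjoint. A trial lies in the closed neighborhood of its own $R$. Hence no other level changes the schedule there during the stage, and at its end $B$ is still the set of scheduled neighbors of $A$. Since $R$ is independent, the update is feasible.

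Only the highest mark at a link matters, so PICK takes two rounds. For COMPARE, each component floods its least identifier for $2^i$ rounds. It then uses the resulting tree to check that it has been fully explored, to count its links and sum its weights, and to broadcast the decision. Links that receive no acceptance do nothing. This takes $O(2^i)$ rounds in $2^i$ slots. ■

## IV. Analysis

We need a weighted form of hyperfiniteness.

*Definition 5 (**Separable graph**):* A graph $F$ is *$(\varepsilon,k)$-separable* if for all vertex weights $w\ge0$ there is a set $Z$ with $w(Z)\le\varepsilon w(V(F))$ such that the components of $F-Z$ have at most $k$ vertices.

The next lemma is known [19], [20]; we include a short proof.

*Lemma 1:* For a hyperfinite family of maximum degree at most $\Delta$ and any $\varepsilon>0$, there is a $k$ such that every member is $(\varepsilon,k)$-separable.

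*Proof:* Put the vertices of weight zero in $Z$. Let $\ln b=2\Delta/\varepsilon$. Give each other vertex $v$ the class $\lfloor\log_bw_v+U\rfloor$, with $U$ uniform on $[0,1]$. For every edge between classes, put its lighter end in $Z$. An edge with $w_u\le w_v$ has expected cost at most $w_u\log_b(w_v/w_u)\le w_v/\ln b$. So for some $U$ the total cost is at most $\varepsilon w(V(F))/2$.

Within a class, weights differ by a factor of at most $b$. Apply Definition 3 to each class with parameter $\varepsilon/(2b)$, and put one end of each deleted edge in $Z$. ■

The following theorem shows that the scheme tracks the maximum weight schedule. Let $\mathcal F_t$ denote the history up to and including the marks of slot $t$.

*Theorem 1:* Suppose that every conflict graph is $(\varepsilon,k)$-separable. Let $\tau$ be the least power of two with $\tau\ge(\Delta+1)\max(k,1/\varepsilon)$, and put
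$$\kappa=4\tau\big(2(\Delta^2+1)\tau^2\big)^k,\qquad \zeta=\gamma+3\Delta\varepsilon+\kappa\psi .$$
Suppose that $W[0]=0$ and $\mathbb E[(W_l[t+1]-W_l[t])^+\mid\mathcal F_t]\le\nu_l$ for all $l,t$. Then for every multiple $T$ of $\tau$,
$$\sum_{t<T}\mathbb E\langle W[t],S[t]\rangle\ \ge\ (1-\zeta)\sum_{t<T}\mathbb EW^*[t]-7\kappa T\|\nu\|_1.\tag{2}$$

*Proof:* We may assume $\zeta<1$. Write $\tau=2^i$ and $\delta=\frac12(p_i/2)^k$, so that $\kappa=2\tau/\delta$. Let
$$f[t]=\langle W[t],S[t]\rangle,\qquad u[t]=(1-\gamma-2\Delta\varepsilon)W^*[t]-f[t].$$
The *gain* of a trial is $w(A)-w(B)$ if it is accepted and zero otherwise. A sound trial gains at least $((1-\gamma)w(A)-w(B))^+$. A faulty one gains at least $-w(B)$.

*Lemma 2:* Let a level-$i$ stage start at $t$, and let $y[t]$ be the weight of its blocked links. Given the past and the marks of higher levels, its sound trials have expected total gain at least $\delta(u[t]-y[t])$.

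*Proof:* [Lemma 2] Let $w=W[t]$ and $S=S[t]$. Remove the blocked links from a maximum weight schedule to obtain $S'$. The conflict graph of $S$ and $S'$ has weight at most $2w^*$. Hence deleting a set $Z$ of weight at most $2\varepsilon w^*$ leaves components of at most $k$ links.

For each component that meets $S'$, let $A$ be its part in $S'$, and let $B$ be the set of all neighbors of $A$ in $S$. A link outside $Z$ lies in at most one set $B$, and a link of $Z$ in at most $\Delta$. Summing over these components,
$$\sum\big((1-\gamma)w(A)-w(B)\big)\ge(1-\gamma)w(S')-w(S)-\Delta w(Z)\ge u[t]-y[t].$$

Each $A\cup B$ is connected and has at most $(\Delta+1)k\le\tau$ links. It is a trial if the level-$i$ marks within distance 2 of $A$ lie exactly on $A$. This has probability at least $p_i^k(1-p_i)^{(\Delta^2+1)k}\ge(p_i/2)^k$. The trial is then sound with probability at least $1/2$. Since no sound trial has negative gain, the lemma follows. ■

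Let $V=\sum_{t<T}\|W[t+1]-W[t]\|_1$. Let $\Lambda$ be the sum of $w(B)$ over all faulty trials started before $T$. Weights start at zero, so their total decrease is at most their total increase. Also, a link of $S[t]$ joins a new trial in slot $t$ with probability at most $\Delta\sum_jp_j\le1$. Therefore
$$\mathbb EV\le2T\|\nu\|_1,\qquad \mathbb E\Lambda\le\psi\sum_{t<T}\mathbb EW^*[t].\tag{3}$$

The change in $f$ up to time $T$ differs from the total gain of the completed trials by at most $2V$. One $V$ covers changes in the weights of scheduled links. The other covers changes between the start and the end of each trial, as a link is in one trial at a time. Since $f[0]=0$ and $f[T]\le V$, the sound level-$i$ trials gain at most $3V+\Lambda$ in total.

The same accounting applies inside a level-$i$ stage starting at $t$. For each slot $s$ of the stage, $u[s]\le u[t]+3V'+\Lambda'$, where $V'$ and $\Lambda'$ are the contributions of that stage's slots to $V$ and $\Lambda$. Together with Lemma 2, this gives
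$$\sum_{s<T}\mathbb Eu[s]\le\kappa\,\mathbb E(3V+\Lambda)+\tau\sum_{t<T,\ \tau\mid t}\mathbb Ey[t].\tag{4}$$

It remains to bound the blocked weight. For $j>i$, let $t_j$ be the start of the level-$j$ stage containing $t$. A link $l$ is blocked by that stage with probability at most $4^{-j}$, independently of $W[t_j]$. This contributes at most $4^{-j}(\mathbb EW_l[t_j]+2^j\nu_l)$ to $\mathbb Ey[t]$.

For $t\le s<t+\tau$ we have $t_j-2^j\le s-2^j<t_j$. Setting $W=0$ at negative times, we get
$$\mathbb Ey[t]\le\sum_{j>i}4^{-j}\big(\mathbb E\|W[s-2^j]\|_1+2^{j+1}\|\nu\|_1\big).$$
Sum over $s<T$ and use (1). The last term of (4) is then at most $\varepsilon\sum_{s<T}\mathbb EW^*[s]+T\|\nu\|_1$. Substituting (3) in (4) yields (2). ■

*Corollary 1:* If every conflict graph is $(\varepsilon,k)$-separable and $\rho<1-\zeta$, then
$$D(\rho)\le\frac{16(\Delta+1)\kappa}{1-\zeta-\rho}.$$

*Proof:* Theorem 1 applies with $W=Q$ and $\nu=\lambda$. In one slot, $\|Q\|_2^2$ grows by at most $2\langle Q,X-S\rangle$ plus the number of arrivals and departures. Total departures do not exceed total arrivals, so
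$$\sum_{t<T}\mathbb E\langle Q[t],S[t]-\lambda\rangle\le T\|\lambda\|_1 .$$
We have $\langle Q,\lambda\rangle\le\rho Q^*$. Hence (1) and (2) give the bound with constant 8 when $\tau$ divides $T$. Rounding up any other $T>\tau$ costs a factor of 2. For $T<\tau$, use $\mathbb E\|Q[t]\|_1\le\tau\|\lambda\|_1$. ■

Every conflict graph is $(\varepsilon,L)$-separable, so the scheme with $\gamma=\psi=0$ is throughput-optimal on every network. For a bounded-degree family with hyperfinite conflict graphs, Lemma 1 makes $\kappa$ independent of the network size. The throughput loss then tends to zero with $\gamma$ and $\psi$, uniformly over the family.

Theorem 1 also applies to the multi-hop setting of [1]. There, links sharing a node interfere, and $W_l$ is the maximum differential backlog of $l$, along which a scheduled link forwards. Each of $\Phi$ flows injects
$$X_f[t]\in\arg\max_{0\le y\le M}\big(K_0U_f(y)-yQ_f[t]\big),$$
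where $Q_f$ is its source queue. We take $U_f$ continuous, concave and nondecreasing, with $U_f(0)=0$.

*Corollary 2:* Suppose that every conflict graph is $(\varepsilon,k)$-separable and $\zeta<1$. Let $x\le M\mathbf 1$ lie in the multi-hop capacity region, and let $\tau$ divide $T$. The mean injection rates $\bar x$ over the first $T$ slots satisfy
$$\sum_fU_f(\bar x_f)\ge\sum_fU_f((1-\zeta)x_f)-\frac{M^2\Phi+N+7\kappa(M+2)L}{K_0}.$$
If $\mathcal G$ is connected, all queues have bounded time-average mean.

*Proof:* Here $\nu_l=M+2$. In one slot, $\frac12\|Q\|_2^2$ grows by at most $\sum_fQ_fX_f-\langle W,S\rangle+M^2\Phi+N$. Flow conservation gives $\sum_fQ_fx_f\le W^*$. By the choice of $X_f$,
$$\sum_fQ_fX_f\le K_0\sum_f\big(U_f(X_f)-U_f((1-\zeta)x_f)\big)+(1-\zeta)W^*.$$
Sum over $t<T$, and apply (2) and Jensen's inequality.

Using $Q_fX_f\le K_0U_f(M)$ instead bounds the time average of $\mathbb EW^*$. Every queue is at most $\|W\|_1$, by summing differences along a path to its destination. ■

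## V. Limits of Local Control

### A. Small-Set Expansion

*Definition 6 (**Expander**):* A nonempty graph or multigraph is an *$(h,K)$-expander* if at least $h|A|$ edges leave every vertex set $A$ with $|A|\le K$.

*Lemma 3:* Let $F$ have $n$ vertices. If $F$ is an $(h,K)$-expander, splitting it into components of at most $K$ vertices requires at least $hn/2$ edge deletions. If no induced subgraph of $F$ is an $(h,K)$-expander, then at most $hn$ deletions suffice.

*Proof:* For the first claim, sum over the components. For the second, repeatedly detach a set that violates the expansion condition in what remains. ■

Thus, for a non-hyperfinite family, there is an $h\in(0,1]$ such that for every $K$ some member has an induced $(h,K)$-expander.

In the next two lemmas, $F$ is an $(h,K)$-expander of maximum degree at most $d$. Let $\mathsf L$ be its Laplacian, let $P=I-\mathsf L/(2d)$ be the lazy random walk, and let $a=h^2/(4d^2)$. The matrix $P$ is symmetric and positive semidefinite.

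*Lemma 4:* If $d^{t+1}\le K$, then $P^t(u,v)\le(1-a)^t$ for all $u,v$.

*Proof:* This is Cheeger's argument. Let $g$ be supported on at most $K$ vertices. Applying expansion to the level sets of $g^2$, and then Cauchy–Schwarz,
$$h\|g\|_2^2\le\sum_{uv\in E(F)}|g(u)^2-g(v)^2|\le\big(2d\|g\|_2^2\,\langle g,\mathsf Lg\rangle\big)^{1/2}.$$
So the restriction of $P$ to the ball of radius $t$ around $u$ has norm at most $1-a$. The walk cannot leave this ball in $t$ steps. ■

The next lemma is a finite form of the spectral gap for factors of i.i.d. processes (cf. [21]).

*Lemma 5:* There is a $c_0=c_0(d,h)$ with the following property. Let $(\sigma_u)_{u\in V(F)}$ be bounded random variables, each correlated with at most $m\ge2$ of them, itself included. If $K\ge m^{c_0}$, then
$$\sum_{uv\in E(F)}\mathbb E(\sigma_u-\sigma_v)^2\ge\frac{h^2}{4d}\sum_u\operatorname{Var}\sigma_u .$$

*Proof:* Let $\Sigma$ be the covariance matrix, which we may assume nonzero. Put $t=\lceil(2/a)\ln m\rceil$, and choose $c_0$ so that $d^{t+1}\le m^{c_0}$ for all $m\ge2$. Since $|\Sigma_{uv}|\le(\Sigma_{uu}+\Sigma_{vv})/2$, Lemma 4 gives $\operatorname{tr}(\Sigma P^t)\le m(1-a)^t\operatorname{tr}\Sigma$. By Jensen's inequality in an eigenbasis of $P$,
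$$\frac{\operatorname{tr}(\Sigma P)}{\operatorname{tr}\Sigma}\le m^{1/t}(1-a)\le e^{a/2}(1-a)\le1-\frac a2 .$$
The left side of the claim is at least $\operatorname{tr}(\Sigma\mathsf L)\ge da\operatorname{tr}\Sigma$. ■

### B. Approximating the Maximum Weight Schedule

A *rule of radius $r$* maps weights $w\ge0$ to a random schedule $S$. Each $S_l$ depends only on the topology and on the weights and private coins within distance $r$ of $l$. There is no common randomness.

*Theorem 2:* For a bounded-degree family of interference graphs, the following are equivalent.

(i) The conflict graphs form a hyperfinite family.

(ii) For every $\varepsilon>0$ there is an $r$ such that every member has a rule of radius $r$ with $\mathbb Ew(S)\ge(1-\varepsilon)w^*$ for all $w$.

*Proof:* Assume (i). Hold the weights fixed, and run only the level $i$ used in Theorem 1, without errors. By Lemma 2, after $j$ stages the mean of $(1-2\Delta\varepsilon)w^*-w(S)$ is at most $(1-\delta)^jw^*$. This gives (ii).

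Suppose that (i) fails, and take $h$ as after Lemma 3. Given $r$, choose a bipartite induced $(h,K)$-expander $F$ with $K$ large in terms of $r$. Let $n=|V(F)|$ and $\eta=h^2/(16\Delta)$. Set $w_l=\deg_F(l)+\eta y_l$ on $F$ and $w_l=0$ elsewhere, where the $y_l\in\{\pm1\}$ are independent with means $\beta_l$.

Fix a rule, and let $\sigma_l=2S_l-1$ and $m_l=\mathbb E\sigma_l$. The vector $m$ is continuous in $\beta$, so Brouwer's theorem gives a $\beta$ with $\beta=-m$. For this choice,
$$\mathbb E\,y_l\sigma_l=\operatorname{Cov}(y_l,\sigma_l)-m_l^2\le1-2m_l^2 .$$

Call an edge *idle* if neither end is scheduled, and let $I$ count the idle edges of $F$. Lemma 5, applied to $\sigma$ with its sign reversed on one side of $F$, gives $\mathbb EI\ge\eta\sum_l(1-m_l^2)$.

Now $\sum_l\deg_F(l)S_l=|E(F)|-I$, and $w^*$ is at least the average weight of the two sides of $F$. Hence
$$\mathbb E\big(w^*-w(S)\big)\ge\mathbb EI-\frac\eta2\sum_l\mathbb E\,y_l\sigma_l\ge\frac{\eta n}2 .$$
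Since $w^*\le(\Delta+1)n$, statement (ii) fails for $\varepsilon<\eta/(2\Delta+2)$. ■

### C. Delay under $q$-Hop Interference

A low-delay policy need not approximate the maximum weight schedule, and it can coordinate through its clock. To defeat all policies, we use traffic supported on a conflict graph whose two sides cannot be identified locally. The next proposition finds such traffic in an arbitrary network containing an expander.

*Proposition 2:* For all $d$, $h>0$ and $q\ge2$ there are $h_1>0$ and $C$ such that the following holds under $q$-hop interference. Suppose that $\mathcal G$ contains an $(h,K)$-expander with $K\ge C$. Then there are

- an $(h_1,K/C)$-expander $J$ of maximum degree at most 3,
- a link $z_u$ for each vertex $u$ of $J$, and
- for each edge $uv$ of $J$, two paths in $\mathcal H$ from $z_u$ to $z_v$, called *chains*, of length at most $C$ and of opposite parity,

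such that every choice of one chain per edge forms an induced subgraph of $\mathcal H$ that is a subdivision of $J$.

*Proof:* See the Appendix. ■

*Theorem 3:* For all $d$, $h>0$ and $q\ge2$ there are $\rho<1$ and $c>0$ such that the following holds under $q$-hop interference. If $\mathcal G$ contains an $(h,K)$-expander, every policy of speed $r$ has
$$D(\rho)\ge\frac{c\log K}{r}-\frac1c .$$

*Proof:* We may assume $K\ge C$. Take $J$ from Proposition 2, let $n=|V(J)|$, and set $1-\rho=h_1^2/(192C)$.

Draw $x\in\{\pm1\}^{V(J)}$ uniformly. For each edge $uv$, choose the even chain if $x_u=x_v$ and the odd chain otherwise. The resulting induced subgraph $F(x)$ is bipartite, since every cycle of $J$ has an even number of sign changes. It has at most $2Cn$ vertices and at most $2Cn$ edges. Give its links rate $\rho/2$ and all other links rate zero. Then $\lambda(x)\in\rho\mathcal C$ and $\lambda(x)=\lambda(-x)$.

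Fix a slot $t$, condition on the common randomness, and put
$$\sigma_u=x_u\,(2S_{z_u}[t]-1).$$
Replacing $x$ by $-x$ leaves the traffic unchanged. So $\sigma_u$ has mean 0 and variance 1.

Let $I[t]$ count the idle edges of $F(x)$. If the chain of $uv$ has no idle edge, the schedule alternates along it, and $\sigma_u=\sigma_v$. Thus
$$\sum_{uv\in E(J)}(\sigma_u-\sigma_v)^2\le4I[t].$$

Generate the arrivals by comparing independent uniform variables with the rates. The rate of a link depends only on those $x_v$ for which $z_v$ is within distance $C$ of it. So for $t<T$, the variable $\sigma_u$ is a function of independent variables located within distance $rT+C$ of $z_u$. It is therefore correlated with at most $\Delta^{2rT+2C+1}$ of the $\sigma_v$.

Let $T$ be the largest integer with $\Delta^{c_0(2rT+2C+1)}\le K/C$, where $c_0=c_0(3,h_1)$. If $T\le1$, the theorem is trivial for small $c$. Otherwise, Lemma 5 gives
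$$\mathbb EI[t]\ge h_1^2n/48\qquad(t<T).\tag{5}$$
This holds for every value of the common randomness, and hence also on average.

Each link is scheduled at least as often as it delivers a packet. So, given $x$, an edge $ll'$ of $F(x)$ is idle in at most $(1-\rho)t+\mathbb E(Q_l[t]+Q_{l'}[t]\mid x)$ of the first $t$ slots on average. Summing over edges and averaging over $x$,
$$\sum_{s<t}\mathbb EI[s]\le2Cn(1-\rho)t+3\,\mathbb E\|Q[t]\|_1 .$$
With (5), this gives $\mathbb E\|Q[t]\|_1\ge h_1^2nt/288$ for $t\le T$. Since $\|\lambda(x)\|_1\le Cn$, we obtain $D(\rho)\ge h_1^2(T-1)/(576C)$. The choice of $T$ completes the proof. ■

We can now state the main result.

*Theorem 4:* Fix $q\ge2$. For a bounded-degree family of networks under $q$-hop interference, the following are equivalent.

(a) The networks form a hyperfinite family.

(b) Their conflict graphs form a hyperfinite family.

(c) For every $\rho<1$, the delay $D(\rho)$ of the error-free multi-scale scheme is bounded over the family.

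(d) For every $\rho<1$, there are policies of a common finite speed whose delay $D(\rho)$ is bounded over the family.

*Proof:* Assume (a), and let $B$ be any set of links. Apply Definition 3 to the subnetwork induced by the nodes within distance $q$ of $B$, which has $O(|B|)$ nodes. Discard the $O(\varepsilon|B|)$ links of $B$ within distance $q$ of a deleted link. Two remaining links that interfere lie in the same bounded piece. The implied constants depend only on $d$ and $q$, and $\mathcal H$ has bounded degree, so (b) follows.

Lemma 1 and Corollary 1 show that (b) implies (c). Proposition 1 shows that (c) implies (d). If (a) fails, then Lemma 3 and Theorem 3 show that (d) fails. ■

*Remark 1:* On $(h,N/2)$-expanders, Theorem 3 gives delay $\Omega(\log N)$ at fixed speed. This order is attained on every bounded-degree network if computation is free, by partitioning as in [9].

By [23], there is a random link set, containing each link with probability at most $\varepsilon$, whose removal leaves components of $\mathcal H$-diameter at most $t_0=O(\varepsilon^{-1}\log(L/\varepsilon))$. Draw it afresh in each slot from the common randomness. Let each component use its heaviest schedule for $Q[t-t_0]$. Then
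$$\mathbb E\langle Q[t],S[t]\rangle\ge(1-\varepsilon)\mathbb EQ^*[t]-2\,\mathbb E\|Q[t]-Q[t-t_0]\|_1 .$$
The subtracted terms sum to at most $4t_0T\|\lambda\|_1$ over $t<T$. The proof of Corollary 1 then gives $D(\rho)=O(\log N)$ for fixed $\rho$.

*Remark 2:* The restriction on the interference model is needed. For $q=1$ the components of conflict graphs are paths and cycles, so (b) holds for every family. Nor does (d) imply (b) for arbitrary interference graphs. If $\mathcal H$ is itself bipartite, let $\mu_l=\lambda_l+(1-\rho)/2$ and draw a common uniform $U\in[0,1]$ in each slot. Scheduling links on one side when $U<\mu_l$, and on the other when $U>1-\mu_l$, gives bounded delay.

## VI. Conclusions

For single-hop Bernoulli traffic in bounded-degree networks under $q$-hop interference with $q\ge2$, local control can combine full throughput with size-independent delay exactly on hyperfinite families. One pick-and-compare scheme does so on all of them. On the other families, the finite speed of information alone prevents it.

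Our delay bound is exponential in $k\log k$, where $k$ is the piece size, and so it grows quickly as the load approaches capacity. The best dependence on the load, and a characterization for end-to-end multi-hop delay, are not settled here.

## Appendix

All distances below are in $\mathcal G$ unless stated otherwise. We first show how to join three distant sets without unwanted interference.

*Lemma 6:* Fix $q\ge2$ and $c>0$, and let $R$ be a sufficiently large integer. Let $Y_1,Y_2,Y_3$ be node sets at distance exactly $R$ from a node $z$, and at distance at least $cR$ from one another. Then there are paths $\alpha_i=(\alpha_i(0),\alpha_i(1),\dots)$ from a common node $o$ to $Y_i$, all within distance $2R$ of $z$, such that for $i\ne j$:

(i) $\operatorname{dist}(\alpha_i,Y_j)\ge5q$; in particular, $o$ is at distance at least $5q$ from all three sets;

(ii) $\operatorname{dist}(\alpha_i(s),\alpha_i(t))\ge q$ if $|s-t|\ge q$;

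(iii) $\operatorname{dist}(\alpha_i(s),\alpha_j(t))\ge q$ if $\max(s,t)\ge q$;

(iv) $\operatorname{dist}(\alpha_2(q-1),\alpha_3(q-1))\ge q$.

*Proof:* Let $\eta=1/(100q)$ and $\xi=\eta/3$. Choose $\theta>0$ small in terms of $q$, and then $R$ large. Regard links as unit segments. Put $\phi(v)=e^{\theta(\operatorname{dist}(v,z)-R)}$, and give a walk $\alpha$ the cost $|\alpha|=\theta\int_\alpha\phi$. A walk of length $k$ with an end at $v$ satisfies
$$\phi(v)(1-e^{-\theta k})\le|\alpha|\le\phi(v)(e^{\theta k}-1).\tag{6}$$
Also, $\phi$ varies by at most $|\alpha|$ along $\alpha$.

Choose $o$ and three walks from $o$ to the sets $Y_i$ that minimize
$$(1-\eta)|\alpha_1|+|\alpha_2|+|\alpha_3| .$$
The minimizers are paths. Shortest paths from $z$ cost less than 1 each, so $\sum_i|\alpha_i|\le3.1$.

The walk from $Y_1$ through $o$ to $Y_2$ has length at least $cR$. By (6), $\phi\le3.2$ at its ends. Hence $\phi\le7$ on all three paths, and they stay within distance $2R$ of $z$.

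If (i) fails at a node $v$ of $\alpha_i$, then $\phi(v)\ge0.99$. Consider the rest of $\alpha_i$ after $v$, and the walk from $v$ back through $o$ to the third set. Both have length at least $cR/2$, and $\phi\ge0.99$ at all their ends. By (6), applied to each half, both cost at least 1.9. This contradicts the bound 3.1.

Now let $v,v'$ be joined by a path $\beta$ of length at most $q-1$, and measure costs in units of $\theta\phi(v)$. For small $\theta$, (6) gives $|\beta|\le q-1+\xi$. It also shows that a walk of length at least $k$ ending at $v$ or $v'$ costs at least $k-\xi$, for $k\le q$. Replacing a subpath by $\beta$ therefore proves (ii).

Suppose that $v=\alpha_i(s)$ and $v'=\alpha_j(t)$. Let $b$ and $b'$ be the costs of the initial segments ending at these nodes. Move the common node to $v'$, and reach the three sets as follows: $Y_j$ by the rest of $\alpha_j$; $Y_i$ by $\beta$ and the rest of $\alpha_i$; and the third set by returning along $\alpha_j$ through $o$.

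For (iii), assume by symmetry that $b\ge b'$, so that $b\ge q-\xi$. The objective changes by at most
$$|\beta|-(1-2\eta)b\le-1+2\xi+2\eta q<0 .$$
For (iv), the third set is $Y_1$, and the change is
$$|\beta|-b-\eta b'\le2\xi-\eta(q-1-\xi)<0,$$
since $q\ge2$. Both contradict minimality. ■

*Proof of Proposition 2:*

Let $G_0\subseteq\mathcal G$ be the expander, with $n$ nodes. We pack it with long, well-separated walks, join these by a sparse random set of paths, and repair each junction with Lemma 6.

Choose an integer $j_0$, and then $h_0>0$, such that
$$(1+h/d)^{-j_0}+2h_0d^{j_0+1}\le h/(4d).\tag{7}$$
Step 1 supplies $c\in(0,1]$ and $s$, depending only on $d$ and $h_0$. We then take $R\ge\max(s,q/c)$ large enough for Lemma 6, next a small $p$, and last a large integer $\ell$. The constants $c_1,c_2,c_3$ below do not depend on $p$ or $\ell$. We assume that $K$ is large in terms of all of these.

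*Step 1: Straight walks.* Call a walk $x_1,\dots,x_\ell$, with stationary steps allowed, *straight* if $\operatorname{dist}(x_i,x_j)>c|i-j|$ whenever $|i-j|\ge s$. We claim that every $(h_0,d^{\ell+1})$-expander in $\mathcal G$ contains such a walk. The proof uses Rosenfeld's counting method [22].

Define $\beta$ and $c$ by $\beta^3=1-h_0^2/(4d^2)$ and $d^c=1/\beta$. Choose $s$ with $d\beta^s\le(1-\beta)^2$. Run the lazy random walk on the expander, and let $a_t$ be the probability that its first $t$ nodes are straight.

We show by induction that $a_{t+1}\ge\beta a_t$. A first failure at time $t+1$ puts $x_{t+1}$ within distance $cj$ of $x_{t+1-j}$ for some $j\ge s$. By the Markov property, Lemma 4 and the induction hypothesis,
$$a_t-a_{t+1}\le\sum_{j=s}^ta_{t+1-j}\,d^{cj+1}\beta^{3j}\le a_t\,d\sum_{j\ge s}\beta^j\le(1-\beta)a_t .$$
Hence $a_\ell>0$, which proves the claim.

Take a maximal collection of straight $\ell$-node walks in $G_0$ at mutual distance more than $10R$. Call them *spines*, and let $Z$ be their union. Each has at least $\ell/s$ distinct nodes, so there are at most $sn/\ell$ spines.

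*Step 2: Most nodes are near a spine.* Let $U$ be the set of nodes of $G_0$ at distance more than $10R$ from $Z$. By maximality and Lemma 3, deleting at most $h_0n$ links splits $G_0[U]$ into pieces of at most $d^{\ell+1}\le K$ nodes. Remove the ends of these links from $U$ to obtain $U_0$. Let $U_j$ be the set of nodes at $G_0$-distance more than $j$ from $V(G_0)\setminus U_0$.

Expansion applies to each component of $G_0[U_{j+1}]$, and the links leaving it end in $U_j\setminus U_{j+1}$. So $|U_j|\ge(1+h/d)|U_{j+1}|$. A node farther than $10R+j_0$ from $Z$ lies in $U_{j_0}$ or within distance $j_0$ of a deleted link. By (7), there are at most $hn/(4d)$ such nodes.

Assign every other node of $G_0$ to a nearest node of $Z$, and hence to a spine. Each spine receives at most $c_1\ell$ nodes, where $c_1=d^{10R+j_0+1}$. Form a multigraph on the spines, with one edge for each link of $G_0$ whose ends are assigned to different spines. Its degrees are at most $c_1d\ell$.

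Put $K_1=K/(c_1\ell)$. Splitting this multigraph into components of at most $K_1$ spines requires at least $hn/4$ deletions. Indeed, at most $hn/4$ further deletions, at the unassigned nodes, would then split $G_0$ into pieces of at most $K$ nodes. By Lemma 3, the multigraph has an induced $(c_2\ell,K_1)$-expander $M$, where $c_2=h/(5s)$. Let $m=|V(M)|$.

*Step 3: Sparse bridges.* Extend each edge of $M$ by shortest paths from its two ends to their assigned nodes of $Z$. Call the resulting walk a *bridge*. Two bridges *clash* if their distance is at most $10R/c$. Bridge lengths are bounded independently of $\ell$, so each bridge clashes with at most $c_3$ others, for a constant $c_3\ge1$.

Keep each bridge independently with probability $p=c_2/(48c_1c_3d)$. Call a connected set $A$ of at most $K_1$ vertices of $M$ *poor* if fewer than $pc_2\ell|A|/2$ kept bridges leave it. At most $(c_1d\ell)^{2k}$ connected sets of size $k$ contain a given vertex. By the Chernoff bound, that vertex lies in a poor set with probability at most
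$$\sum_{k\ge1}\big((c_1d\ell)^2e^{-pc_2\ell/8}\big)^k\le\frac16$$
for large $\ell$. The expected number of kept bridges that clash with another kept bridge is at most $p^2c_3c_1d\ell m=pc_2\ell m/48$.

By Markov's inequality, there is an outcome in which at most half the vertices lie in poor sets, and at most $pc_2\ell m/16$ kept bridges clash. Fix it and discard the clashing bridges. Every partition of $M$ into connected sets of at most $K_1$ vertices is then crossed by at least
$$pc_2\ell m/8-pc_2\ell m/16\ge3m\tag{8}$$
surviving bridges, for large $\ell$.

*Step 4: The graph $J$.* Call the ends of surviving bridges *ports*, and fix an index for each port on its spine. Let $J_0$ be the graph on the ports whose edges are the surviving bridges and the spine segments between consecutive ports. It is simple and has maximum degree at most 3. Remove the first and last port of each spine to obtain $J_1$. Every vertex of $J_1$ has degree exactly 3 in $J_0$.

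Suppose that deleting $y$ edges splits $J_1$ into pieces of at most $K_1$ ports. Remove the bridges at first and last ports, the deleted bridges, and all bridges at spines containing a deleted segment. This removes at most $2m+y\ell$ bridges. The remaining bridges join the spines of $M$ into components. In a component with at least two spines, every spine has a port in $J_1$, and all these ports lie in one piece. So every component has at most $K_1$ spines.

By (8), $y\ge m/\ell\ge|V(J_1)|/\ell^2$, and in particular $J_1$ is nonempty. Lemma 3 gives an induced $(h_1,K_1)$-expander $J\subseteq J_1$, with $h_1=1/(2\ell^2)$.

For each edge $e=uv$ of $J_0$, trim its walk to run from its last visit to the $R$-ball around $u$ to its next visit to the $R$-ball around $v$. Call the result the *wire* $Y_e$. It is at distance exactly $R$ from both $u$ and $v$. The following separations hold.

- Distinct ports are more than $10R$ apart, since they lie on different spines or on different bridges.
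- Distinct wires are at least $cR$ apart. Indeed, the distance from a bridge node to $Z$ is attained at an end of its bridge, so a bridge wire is at distance at least $R$ from $Z$. Two wires on one spine have indices at least $2R$ apart, and straightness applies. Different spines, and different bridges, are more than $10R$ apart.
- A port is at distance at least $10R$ from every wire not incident to it. For a wire on its own spine, another port intervenes, so the indices differ by more than $10R/c$ and straightness applies. The other cases are immediate.

*Step 5: The chains.* Apply Lemma 6 at each $u\in V(J)$, with its three wires as $Y_1,Y_2,Y_3$. Let $z_u$ be the first link of $\alpha_1$. Define the *arms* at $u$ to be $\alpha_1$ from index $q$ onward, and $\alpha_2,\alpha_3$ from index $q-1$ onward.

For each edge $e=uv$ of $J$, let $\omega_e$ be the walk that goes out along the corresponding arm at $u$, along $Y_e$, and back along the arm at $v$. Drop its stationary steps.

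By Lemma 6 and the separations in Step 4, distinct walks $\omega_e$ are at distance at least $q$, so their links do not interfere. The only nodes of these walks at distance less than $q$ from $z_u$ are the first nodes of the arms at $u$. Hence $z_u$ interferes with exactly the first link of each such arm. It interferes with no other $z_v$.

Number the links of $\omega_e$ as $0,1,2,\dots$, starting at $u$. By Lemma 6(i), the first $4q$ lie on the arm at $u$. By Lemma 6(i) and (ii), a link numbered $j<2q$ interferes with a later link $j'$ exactly when $j'\le j+q$.

Let $\pi$ be a shortest path in $\mathcal H$ from link $2q$ to $z_v$ whose inner vertices are links of $\omega_e$ numbered at least $3q$. Such a path exists, because link $2q$ interferes with link $3q$ and we can follow $\omega_e$ from there. Being shortest, it is induced. Take as the two chains
$$(z_u,\ 0,\ q,\ \pi)\qquad\text{and}\qquad(z_u,\ 0,\ q-1,\ 2q-1,\ \pi).$$
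Since $q\ge2$, both are induced paths, and their lengths differ by one. Any choice of one chain per edge therefore induces a subdivision of $J$.

Each chain lies in one wire and two balls of radius $2R$, so its length is bounded in terms of $d$, $h$ and $q$. Taking $C$ large enough completes the proof. ■
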